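\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Feedback Capacity Regions of a Family of Continuous-Time Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
Liu and Han showed that, without feedback, the infinite bandwidth capacity region of a white Gaussian interference channel is a rectangle, and they asked whether feedback enlarges it. We study how far it can be enlarged for two users with positive channel gains and independent noises, when both outputs are fed back to both senders. We give a closed-form outer bound and prove that it is exactly the capacity region whenever one sender's power, or one cross gain, is large enough. The thresholds are explicit; for equal gains, a power ratio of four suffices. For all positive gains and powers, the bound is exact on a sector adjoining each rate axis, and the bound scaled by $3/4$ is achievable.
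\end{abstract}

\section{Introduction} \label{intro}

When bandwidth is unlimited, interference does no harm. Using the Brownian motion formulation, Liu and Han~\cite[Theorem 4.1]{lh14} proved that the capacity region of a continuous-time white Gaussian interference channel (IC) without feedback is given by
\begin{equation} \label{rectangle}
R_i \leq a_{ii}^2 P_i/2 \quad \mbox{for every user } i,
\end{equation}
where $a_{ij}$ is the gain from sender $j$ to receiver $i$ and $P_j$ is the power of sender $j$. The cross gains play no role. With feedback, the cross links also let each sender listen to the other and assist it. The effect of this was left open in~\cite{lh14}.

We consider two users and complete feedback. Writing $Y=(Y_1,Y_2)$, the channel is
\begin{equation} \label{IC}
Y_i(t)=\sum_{j=1}^2 a_{ij}\int_0^t X_j(s,M_j,Y_0^s)\,ds+B_i(t), \qquad i=1,2.
\end{equation}
Throughout, $B_1,B_2$ are independent standard Brownian motions, all $a_{ij}$ and $P_j$ are positive, and rates are in nats per second. Any real gains with $a_{11}a_{12}a_{21}a_{22}>0$ reduce to this case by changing signs of inputs and outputs. The following example is a special case of Theorem~\ref{main}.

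\begin{exmp} \label{ones}
Let all four gains equal $1$ and let $P_1\geq 4P_2$. Without feedback, the capacity region is $[0,P_1/2]\times[0,P_2/2]$. With feedback, it is
$$
\left\{(R_1,R_2)\in[0,P_1]\times[0,P_2]: \ \sqrt{R_1}\leq \sqrt{P_1-R_1}+\sqrt{P_2-R_2}\right\}.
$$
In particular, user $2$ can double its rate while user $1$ keeps the rate $P_1/2$.
\end{exmp}

We now place our results among earlier ones.

{\bf Gaussian ICs with Feedback.} In discrete time, Kramer~\cite{kr02} gave linear feedback codes and outer bounds. Suh and Tse~\cite{st11} found the capacity region to within two bits when each sender observes its own receiver's output. Sahai {\em et al.}~\cite{sa13} obtained constant-gap results for other sets of feedback links, including complete feedback. Gastpar {\em et al.}~\cite{gl14} showed that feedback can double the prelog when the noises are fully correlated. A constant gap per channel use gives no information at infinite bandwidth. In that regime, a later paper of Liu and Han~\cite[Theorem 5.6]{lh19} shows that feedback enlarges the region of some ICs. We know of no earlier exact capacity region, at any bandwidth, for a Gaussian IC with independent noises and four nonzero gains in which feedback helps.

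In Section~\ref{region}, we determine the capacity region of (\ref{IC}) on a set of parameters with nonempty interior. For the remaining parameters, we determine it on two sectors, and to within a factor $4/3$ between them. \hfill $\blacksquare$

{\bf Outer Bounds.} When one rate is zero, (\ref{IC}) is a relay channel with feedback, whose capacity in discrete time is due to Cover and El Gamal~\cite{ce79}. Our converse combines two known ideas. One is to give a receiver the other receiver's output, as in~\cite{ol84,kr02,st11}. The other is the dependence balance argument of Hekstra and Willems~\cite{hw89}, applied to Gaussian ICs in~\cite{gk06,tu11}.

In Section~\ref{region}, we show that in continuous time these give a bound with no auxiliary variable and no free parameter. \hfill $\blacksquare$

{\bf Coding Techniques.} The main difficulty is to attain this bound. The senders must use both outputs at full efficiency, and must serve receiver $2$ with a signal that is entirely useful to receiver $1$. We start from the Schalkwijk--Kailath scheme~\cite{sk66}, in the state-space form of~\cite{el04}. Serving two receivers with one modulo sum is familiar from erasure channels with feedback~\cite{gt09}. Sending one codeword to receivers with different side information is as in Tuncel~\cite{tu06} and Wu and Wigger~\cite{ww16}.

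In Section~\ref{lemmas}, we build two schemes from these. In the first, a sum of two messages is sent to a fictitious receiver that sees both outputs, which leaves an additive share at each real receiver. In the second, a feedback code deliberately produces temporally correlated outputs, and a further message is carried by the signs applied to the code. \hfill $\blacksquare$

\section{Coding Lemmas for the Sampled Channel} \label{lemmas}

Divide $[0,T]$ into finitely many intervals. On the $t$-th interval, let sender $j$ transmit $x_{j,t}$ times a continuous unit-energy pulse that vanishes at the endpoints. Integrating the pulse against $dY_i$ gives the discrete-time feedback channel
$$
y_{i,t}=a_{i1}x_{1,t}+a_{i2}x_{2,t}+z_{i,t},
$$
where the $z_{i,t}$ are independent standard normal variables. The number of channel uses is unrestricted, and the power constraint becomes $\sum_t x_{j,t}^2\leq P_jT$. We write
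$$
S_j=a_{1j}^2+a_{2j}^2
$$
for the power gain from sender $j$ to an observer of both outputs.

We use two conventions, both as $T\to\infty$.
\begin{itemize}
\item A list has {\em size} $r$ if it has $O(e^{rT/2})$ entries. A variable has size $r$ if it ranges over such a list. Thus a message of rate $R$ has size $2R$.
\item A procedure {\em costs} sender $j$ the power $p_j$ if, for every $\eps>0$, it can be run so that, with probability tending to $1$, it succeeds and sender $j$ spends energy at most $(p_j+\eps)T$. The convergence must be uniform in the values to be sent and in the outcome of earlier procedures.
\end{itemize}

Costs add when procedures are run one after another. A scheme that delivers messages of sizes $2R_1,2R_2$ at costs at most $P_1,P_2$ shows that $(R_1,R_2)$ is in the capacity region. Indeed, let each sender fall silent before its energy exceeds $(P_j+\eps)T$, run the scheme over a time $T\max_j(1+\eps/P_j)$, and let $\eps\to0$. Randomness shared by all parties can be fixed at a value whose error probability is at most the average.

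The first two lemmas are standard.

\begin{lem}[Orthogonal signaling] \label{ppm}
Let $W$ be sent by a pulse of energy $(p+\eps)T$ in the $W$-th use of a block. Suppose an observer receives the block with power gain $s>0$ in unit noise, and knows beforehand a list of size $r$ containing $W$. Rank the list by decreasing output. With probability tending to $1$, the rank of $W$ is at most $e^{(r-sp)^+T/2}$. In particular, $W$ is decoded if $r\leq sp$.
\end{lem}

\begin{proof}
The output at position $W$ exceeds $\sqrt{s(p+\eps/2)T}$ with probability tending to $1$. The expected number of other candidates that do so is $O(e^{(r-sp-s\eps/2)T/2})$. Apply Markov's inequality.
\end{proof}

We will apply Lemma~\ref{ppm} in two ways.

{\em Ranking.} At cost $p$, sender $1$ sends a message of size $S_1p$. Sender $2$ decodes it from $(a_{11}y_1+a_{21}y_2)/\sqrt{S_1}$. Through feedback, both senders then know the rank $J$ of the message at receiver $1$. This rank has size $(S_1-a_{11}^2)p=a_{21}^2p$, a larger value being counted as a failure. Receiver $1$ can recover the message once it learns $J$.

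{\em Joint pulse.} If both senders know $W$, sender $j$ can use the amplitude $\sqrt{w_j(1+\eps)T}$ at position $W$, at cost $w_j$. Receiver $i$ then decodes $W$ from any list of size $(a_{i1}\sqrt{w_1}+a_{i2}\sqrt{w_2})^2$.

\begin{lem} \label{sk}
Let $h\in\mathbb{R}^d$ be nonzero, $\delta>0$ and $\alpha=\sqrt{1+|h|^2\delta}$. Let $z_t$ be independent standard normal vectors in $\mathbb{R}^d$. In the stationary solution of
\begin{equation} \label{sk-rec}
\xi_{t+1}=\alpha\xi_t-\frac{\delta}{\alpha}\,h\cdot(h\xi_t+z_t)=\frac{1}{\alpha}\,\xi_t-\frac{\delta}{\alpha}\,h\cdot z_t,
\end{equation}
$\xi_t$ has variance $\delta$ and is independent of $(h\xi_s+z_s)_{s<t}$.
\end{lem}

\begin{proof}
The variance is $\delta^2|h|^2/(\alpha^2-1)=\delta$. Hence $\E[\xi_{s+1}(h\xi_s+z_s)]=h\delta/\alpha-h\delta/\alpha=0$. By the second form of (\ref{sk-rec}), the same holds with $\xi_t$ in place of $\xi_{s+1}$ for all $t>s$. The variables are jointly Gaussian.
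\end{proof}

We will run stable scalar recursions such as (\ref{sk-rec}) from initial values in $[0,1]$. Each solution differs from the stationary solution driven by the same noise by a geometrically decaying term. So the states are bounded in probability, and by the ergodic theorem, time averages of polynomials in the states and noises converge in probability to their stationary means. Both statements are uniform in the initial values.

The next lemma replaces the demands of the two receivers by a single demand, without adding to what receiver $1$ has to learn.

\begin{lem} \label{merge}
Suppose both senders know $J$, of size $r_1$, and sender $2$ knows $M$, of size $r_2$. At cost $r_2/S_2$ to sender $2$ and no cost to sender $1$, both senders can obtain a variable $W$ of size $\max\{r_1,r_2\}$ such that
\begin{itemize}
\item[(i)] receiver $1$ knows a list of size $r_1$ containing $W$, and can recover $J$ from $W$;
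\item[(ii)] receiver $2$ can recover $M$ from $W$.
\end{itemize}
\end{lem}

\begin{proof}
Let $M\in\{0,\ldots,N-1\}$ and $J\in\{0,\ldots,N'-1\}$. Write $J=J'+NJ''$ with $0\leq J'<N$, and put $L=(M+J')\bmod N$.

Sender $1$ is silent. With $\alpha^2=1+S_2\delta$, sender $2$ transmits
$$
\xi_1=L/N,\qquad \xi_{t+1}=\alpha\xi_t-\frac{\delta}{\alpha}(a_{12}y_{1,t}+a_{22}y_{2,t})
$$
for $n=\lceil (r_2/S_2+\eps/2)T/\delta\rceil$ uses. This is (\ref{sk-rec}) with $h=(a_{12},a_{22})$, so the energy is $n\delta+o(T)$ in probability. Unrolling the recursion gives
$$
L/N=U_1+U_2+\alpha^{-n}\xi_{n+1},\qquad U_i=\frac{\delta a_{i2}}{\alpha}\sum_{t=1}^n\alpha^{-t}y_{i,t}.
$$
Fix $\delta$ so small that $\lim 2n\log\alpha/T>r_2$. Then $3N\alpha^{-n}|\xi_{n+1}|<1$ with probability tending to $1$. Receiver $i$ knows the integer $K_i=\lfloor 3NU_i\rfloor$, and on this event
$$
K_1+K_2\in\{3L-2,\,3L-1,\,3L\}.
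$$

Both senders know $K_1$ through feedback. They form
$$
W=(W',J''),\qquad W'=(K_1-3J')\bmod 3N.
$$
This takes at most $3N\lceil N'/N\rceil\leq 6\max\{N,N'\}$ values. Given $K_1$, the map $J\mapsto W$ is injective, which proves (i). Modulo $3N$, the number $W'+K_2$ is one of $3M-2$, $3M-1$, $3M$, which proves (ii).
\end{proof}

The last lemma will deliver $W$ when receiver $2$ hears the joint transmission more weakly than receiver $1$.

\begin{lem} \label{signs}
Let $0<\eta<1$ and $g,F>0$. Consider a feedback channel with two inputs $\xi,\psi$ and outputs
\begin{equation} \label{two-input}
y_1=\xi+\psi+z_1,\qquad y_2=\eta\xi+g\psi+z_2.
\end{equation}
Let $M$ have size $(1-\eta^4)F$ and $W$ have size $g^2\eta^2F$. Suppose receiver $1$ knows a list of size $\eta^4F$ containing $W$. There is a scheme with the following properties.
\begin{itemize}
\item[(i)] Receiver $1$ decodes $(M,W)$ and receiver $2$ decodes $W$.
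\item[(ii)] The input $\psi$ is computed from $W$ and past outputs. The input $\xi$ is computed from $M$, $W$ and past outputs.
\item[(iii)] For constants $\lambda,\mu$, transmitting $\lambda\xi+\mu\psi$ costs $\lambda^2(1-\eta^2)F+\mu^2\eta^2F$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $F'>F$. For a small $\delta>0$, put
$$
\alpha^2=1+(1+\eta^2)\delta,\quad k=\frac{\delta}{\alpha},\quad \gamma=\alpha-k=\frac{1+\eta^2\delta}{\alpha},\quad n=\left\lceil\frac{(1-\eta^2)F'T}{\delta}\right\rceil.
$$
Since $1-\gamma^2=\delta(1-\eta^2-\eta^4\delta)/\alpha^2$, we have $0<\gamma<1$ for small $\delta$.

\emph{Codebook generation:} Draw independent uniform signs $\sigma_t(w)$ for all $t\leq n$ and all values $w$ of $W$.

\emph{Encoding:} The inputs at time $t$ are $\sigma_t(W)\xi_t$ and $\sigma_t(W)\psi_t$. Put $u_{i,t}=\sigma_t(W)y_{i,t}$. Then $u_{1,t},u_{2,t}$ are the outputs of (\ref{two-input}) for the inputs $\xi_t,\psi_t$, with sign-changed noises. These noises have the original law, and we again call them $z_{i,t}$. For $M\in\{0,\ldots,N-1\}$, start from $\xi_1=M/N$ and $\psi_1=0$, and set
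\begin{align}
\xi_{t+1}&=\alpha\xi_t-k\big[(u_{1,t}-\psi_t)+\eta(u_{2,t}-g\psi_t)\big], \label{xi}\\
\psi_{t+1}&=\gamma\psi_t+k\eta\,(u_{2,t}-g\psi_t). \label{psi}
\end{align}
This gives (ii). For use at receiver $1$, also define $p_1=0$ and
\begin{equation} \label{p}
p_{t+1}=\gamma p_t+k\eta^2(u_{1,t}-p_t).
\end{equation}

\emph{Stationary moments:} Let $e_t=\xi_t+\psi_t$ and $q_t=e_t-p_t$. Adding (\ref{xi}) and (\ref{psi}), and then subtracting (\ref{p}) and using $\gamma-k\eta^2=1/\alpha$, we get
\begin{align}
e_{t+1}&=\alpha e_t-ku_{1,t}=\gamma e_t-kz_{1,t}, \label{e}\\
q_{t+1}&=q_t/\alpha-k(1+\eta^2)z_{1,t}. \nonumber
\end{align}
Thus $\xi$ obeys (\ref{sk-rec}) with $h=(1,\eta)$, and $q$ obeys (\ref{sk-rec}) with $h=1$ and $(1+\eta^2)\delta$ in place of $\delta$. All three recursions are stable, and in the stationary regime
$$
\E\xi_t^2=\delta,\qquad \E q_t^2=(1+\eta^2)\delta,\qquad \E e_t^2=\frac{\delta}{1-\eta^2-\eta^4\delta}.
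$$
By (\ref{psi}), $\psi_t$ is a linear function of $(\eta\xi_s+z_{2,s})_{s<t}$. By (\ref{p}), $p_t$ is a linear function of $(q_s+z_{1,s})_{s<t}$. Lemma~\ref{sk} therefore shows that $\psi_t$ is independent of $\xi_t$, and $p_t$ of $q_t$. Hence $\E\psi_t^2=\E e_t^2-\E\xi_t^2$ and $\E p_t^2=\E e_t^2-\E q_t^2$. Letting $T\to\infty$ and then $\delta\to0$, we obtain
\begin{equation} \label{limits}
\frac nT\E\xi_t^2\to(1-\eta^2)F',\qquad \frac nT\E\psi_t^2\to\eta^2F',\qquad \frac nT\E p_t^2\to\eta^4F'.
\end{equation}
As $F'$ can be arbitrarily close to $F$, this gives (iii).

\emph{Decoding:} For each candidate $w$, receiver $i$ forms $u_t(w)=\sigma_t(w)y_{i,t}$ and a prediction $\pi_t(w)$ from $(u_s(w))_{s<t}$. Receiver $1$ runs (\ref{p}) on this sequence and takes $\pi_t=p_t$. Receiver $2$ runs (\ref{psi}) and takes $\pi_t=g\psi_t$. Each receiver chooses the candidate that maximizes
$$
\Lambda(w)=\sum_{t=1}^n\Big(\pi_t(w)u_t(w)-\tfrac12\pi_t(w)^2u_t(w)^2\Big).
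$$

\emph{Analysis of the probability of error:} For $w\neq W$, the signs $\sigma_t(w)$ are independent of the outputs. Condition on the outputs and average over these signs one at a time, starting from the last. Since $e^{-x^2/2}\cosh x\leq1$, we get $\E e^{\Lambda(w)}\leq1$. (This is de la Pe\~na's inequality for conditionally symmetric variables~\cite{dp99}.) So each wrong candidate has $\Lambda(w)\geq\tau$ with probability at most $e^{-\tau}$.

For $w=W$, write $u_t=\pi_t+\nu_t$. Here $\nu_t=q_t+z_{1,t}$ at receiver $1$, and $\nu_t=\eta\xi_t+z_{2,t}$ at receiver $2$. In the stationary regime, $\nu_t$ and $\pi_t$ are independent centered Gaussians with variances $1+O(\delta)$ and $O(\delta)$. The stationary mean of a term of $\Lambda(W)$ is thus
$$
\E\pi_t^2-\tfrac12\big(\E\pi_t^4+\E\pi_t^2\,\E\nu_t^2\big)=\tfrac12\E\pi_t^2\,(1-O(\delta)).
$$
By (\ref{limits}), for small $\delta$ the limit in probability of $2\Lambda(W)/T$ strictly exceeds $\eta^4F$ at receiver $1$, and $g^2\eta^2F$ at receiver $2$. These are the sizes of the two lists, so a union bound shows that both receivers decode $W$.

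Finally, (\ref{e}) gives $M/N=k\sum_{t=1}^n\alpha^{-t}u_{1,t}+\alpha^{-n}e_{n+1}$. For small $\delta$ we have $\lim 2n\log\alpha/T>(1-\eta^4)F$, so $N\alpha^{-n}e_{n+1}\to0$ in probability. Knowing $W$, receiver $1$ recovers $M$ by rounding.
\end{proof}

\section{Gaussian ICs with Feedback} \label{region}

A code of duration $T$ and rates $(R_1,R_2)$ for (\ref{IC}) carries messages $M_1,M_2$, where $M_j$ is uniform on $\lceil e^{TR_j}\rceil$ values. The messages are independent of each other and of the noise. The encoders $X_j$ are measurable and non-anticipating, are such that (\ref{IC}) has a unique strong solution, and satisfy
$$
\frac1T\int_0^T X_j^2(s,M_j,Y_0^s)\,ds\leq P_j \quad\mbox{almost surely}.
$$
Receiver $i$ estimates $M_i$ from $Y_i$ alone. A rate pair is {\bf achievable} if there are such codes for which the probability that either receiver errs tends to $0$ as $T\to\infty$. The {\bf capacity region} $\mathcal{C}$ is the closure of the set of achievable pairs.

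For a rate pair with $0\leq 2R_j\leq S_jP_j$, $j=1,2$, define
$$
v_j=2R_j/S_j,\qquad w_j=P_j-v_j,\qquad c_i=a_{i1}\sqrt{w_1}+a_{i2}\sqrt{w_2}.
$$
Here $v_j$ is the power that sender $j$ needs to convey its message to an observer of both outputs, and $w_j$ is the power left for joint transmission. Let $\mathcal{O}$ be the set of such rate pairs for which
\begin{align}
a_{21}\sqrt{v_1}&\leq c_1, \label{O1}\\
a_{12}\sqrt{v_2}&\leq c_2. \label{O2}
\end{align}
Finally, put $\theta_1=a_{21}^2/S_1$, $\theta_2=a_{12}^2/S_2$, and
$$
\Phi(g)=\begin{cases} g^2, & g\geq\min\{1,\,a_{21}/a_{11}\},\\ g^4, & 0\leq g<\min\{1,\,a_{21}/a_{11}\}.\end{cases}
$$

\begin{thm} \label{main}
For the channel (\ref{IC}), with positive gains, independent noises and complete feedback, the following hold.
\begin{itemize}
\item[(a)] $\frac34\mathcal{O}\subseteq\mathcal{C}\subseteq\mathcal{O}$.
\item[(b)] Suppose $0\leq 2R_j\leq S_jP_j$ for $j=1,2$, $R_1>0$, (\ref{O1}) holds, and
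\begin{equation} \label{sector}
R_2\leq\theta_1\Phi(c_2/c_1)R_1.
\end{equation}
Then $(R_1,R_2)\in\mathcal{C}$. In particular, $\mathcal{C}$ and $\mathcal{O}$ agree on the sector $R_2\leq\theta_1\Phi(g_0)R_1$, where $g_0=\min\{a_{21}/a_{11},\,a_{22}/a_{12}\}$.
\item[(c)] We have $\mathcal{C}=\mathcal{O}$, and (\ref{O2}) is redundant, if either
\begin{equation} \label{thr1}
S_2P_2\leq\tfrac12\theta_1^3\,S_1P_1,
\end{equation}
or
\begin{equation} \label{thr2}
a_{11}a_{22}\geq a_{12}a_{21}\quad\mbox{and}\quad S_2P_2\leq\theta_1^2\,S_1P_1.
\end{equation}
\end{itemize}
Parts (b) and (c) also hold with the two users interchanged.
\end{thm}

With the other parameters fixed, (\ref{thr1}) holds for all large $P_1$, and also for all large $a_{21}$.

We will need the following form of the Kadota--Zakai--Ziv formula~\cite{kz71}; see~\cite[Chapters 7 and 16]{ls01}. Let $Z(t)=\int_0^tH(s)\,ds+B(t)$. Assume that $B$ is a standard vector Brownian motion for a filtration with respect to which $H$ is progressively measurable, and that $\E\int_0^T|H|^2dt<\infty$. If $U,U'$ take finitely many values and are measurable at time $0$, then
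\begin{equation} \label{kzz}
I(U;Z_0^T|U')=\frac12\int_0^T\E\,\big|\E[H(t)|U,U',Z_0^t]-\E[H(t)|U',Z_0^t]\big|^2\,dt.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
{\bf The converse part.} Consider codes of rates $(R_1,R_2)$ with vanishing error probability. Write $\langle f,f'\rangle=\frac1T\int_0^T\E[f(t)f'(t)]\,dt$, with norm $\|\cdot\|$. Conditioning at time $t$ is always on the outputs up to time $t$. Put
$$
\hat X_j=\E[X_j|Y],\qquad V_j=X_j-\hat X_j,\qquad k_j=\big\|X_j-\E[X_j|M_{3-j},Y]\big\|^2.
$$
Then $k_j\leq\|V_j\|^2$, and so $\|\hat X_j\|^2\leq P_j-k_j$.

Since $X_j$ is a function of $(M_j,Y)$, formula (\ref{kzz}) gives
\begin{align*}
\tfrac2T I(M_j;Y_0^T|M_{3-j})&=S_jk_j,\\
\tfrac2T I(M_1,M_2;Y_0^T)&=S_1\|V_1\|^2+S_2\|V_2\|^2+2(a_{11}a_{12}+a_{21}a_{22})\langle V_1,V_2\rangle.
\end{align*}
By Fano's inequality, $S_jk_j\geq2R_j-o(1)$. Thus $2R_j\leq S_jP_j$ and $k_j\geq v_j-o(1)$.

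The messages are independent, so
$$
I(M_1,M_2;Y_0^T)\leq I(M_1;Y_0^T|M_2)+I(M_2;Y_0^T|M_1).
$$
As the gains are positive and $k_j\leq\|V_j\|^2$, this forces $\langle V_1,V_2\rangle\leq0$. Therefore
\begin{equation} \label{corr}
\langle X_1,X_2\rangle=\langle\hat X_1,\hat X_2\rangle+\langle V_1,V_2\rangle\leq\sqrt{(P_1-k_1)(P_2-k_2)}.
\end{equation}

Now let $H=a_{11}X_1+a_{12}X_2$. Apply (\ref{kzz}) to $Y_1$, then enlarge the conditioning, and then use (\ref{corr}):
\begin{align*}
\tfrac2T I(M_1;Y_{1,0}^T)&\leq\|\E[H|M_1,Y_1]\|^2\leq\|\E[H|M_1,Y]\|^2=\|H\|^2-a_{12}^2k_2\\
&\leq a_{11}^2P_1+a_{12}^2(P_2-k_2)+2a_{11}a_{12}\sqrt{(P_1-k_1)(P_2-k_2)}.
\end{align*}
The last expression is continuous and nonincreasing in $k_1,k_2$. Using Fano's inequality again and letting $T\to\infty$, we obtain
$$
S_1v_1=2R_1\leq a_{11}^2P_1+a_{12}^2w_2+2a_{11}a_{12}\sqrt{w_1w_2}=a_{11}^2v_1+c_1^2.
$$
This is (\ref{O1}), and (\ref{O2}) follows by symmetry. Since $\mathcal{O}$ is closed, $\mathcal{C}\subseteq\mathcal{O}$.

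{\bf The achievability part.} We prove (b) first. Put $g=c_2/c_1$ and $d=a_{21}^2v_1=2\theta_1R_1$. The hypotheses say that
$$
0<d\leq c_1^2,\qquad 2R_2\leq\Phi(g)\,d.
$$
Each of the three cases below has three steps. Sender $1$ first uses ranking. Lemma~\ref{merge} then merges $M_2$ with the rank, or a part of it, at cost $v_2$ to sender $2$. Finally, the senders deliver the resulting $W$ together.

\emph{Case 1: $g\geq1$.} Rank $M_1$ at cost $v_1$, which leaves $J$ of size $d$. Merge $J$ with $M_2$. Then $W$ has size $g^2d\leq c_2^2$, and receiver $1$ has a list of size $d\leq c_1^2$. A joint pulse with costs $w_1,w_2$ delivers $W$ to both receivers.

\emph{Case 2: $a_{21}/a_{11}\leq g<1$.} Put $\eta=a_{21}/a_{11}$ and $F=a_{11}^2v_1$, so that $\eta^2F=d$. Split $M_1$ into $M'$ of size $(1-\eta^2)S_1v_1=(1-\eta^4)F$ and $M''$ of size $\eta^2S_1v_1$.

Rank $M''$ at cost $\eta^2v_1$, which leaves $J$ of size $\eta^2d=\eta^4F$. Merge $J$ with $M_2$. Since $\eta\leq g$, the variable $W$ has size $g^2d=g^2\eta^2F$. Now send $(M',W)$ by Lemma~\ref{signs}, with
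$$
x_1=\frac{\xi}{a_{11}}+\frac{\sqrt{w_1}}{c_1}\,\psi,\qquad x_2=\frac{\sqrt{w_2}}{c_1}\,\psi.
$$
These inputs produce exactly the channel (\ref{two-input}). By Lemma~\ref{signs}(ii), sender $2$ does not need $M'$. The step costs sender $1$ the power $(1-\eta^2)v_1+w_1d/c_1^2$, and sender $2$ the power $w_2d/c_1^2$.

\emph{Case 3: $g<\min\{1,a_{21}/a_{11}\}$.} Rank $M_1$ at cost $v_1$. Split the rank into $J_1$ of size $(1-g^4)d$ and $J_2$ of size $g^4d$. Merge $J_2$ with $M_2$, so that $W$ has size $g^4d$. Send $(J_1,W)$ by Lemma~\ref{signs} with $\eta=g$, $F=d$ and
$$
x_j=\frac{\sqrt{w_j}}{c_1}(\xi+\psi),\qquad j=1,2.
$$
Both senders know $(J_1,W)$, and these inputs again produce (\ref{two-input}). The step costs sender $j$ the power $w_jd/c_1^2$.

In every case, receiver $1$ learns the rank and recovers all of $M_1$, while receiver $2$ recovers $M_2$ from $W$. The total cost to sender $j$ is at most $v_j+w_j=P_j$. This proves the first assertion of (b). The second follows because $c_2/c_1\geq g_0$ and $\Phi$ is nondecreasing.

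{\bf The exact region.} To prove (c), take any pair with $0\leq2R_j\leq S_jP_j$ that satisfies (\ref{O1}). We show that it lies in $\mathcal{C}$; the converse then gives both assertions.

Under either hypothesis, $a_{12}^2P_2<\theta_1S_1P_1=a_{21}^2P_1$, so (\ref{O1}) fails at $v_1=P_1$. We may therefore increase $R_1$ until
\begin{equation} \label{equality}
a_{21}\sqrt{v_1}=c_1=a_{11}\sqrt{w_1}+a_{12}\sqrt{w_2}.
\end{equation}
Then $a_{21}^2v_1\geq a_{11}^2w_1$, that is, $2R_1\geq a_{11}^2P_1$. It remains to check (\ref{sector}).

Under (\ref{thr2}), we have $g\geq g_0=a_{21}/a_{11}$, and hence
$$
2\theta_1\Phi(g)R_1\geq\theta_1a_{21}^2P_1=\theta_1^2S_1P_1\geq S_2P_2\geq2R_2.
$$

Under (\ref{thr1}), define $x,y\geq0$ by $S_2v_2=x^2S_1P_1$ and $S_2w_2=y^2S_1P_1$. Then $x+y\leq\sqrt{2(x^2+y^2)}\leq\theta_1^{3/2}$. By (\ref{equality}) and the Cauchy--Schwarz inequality,
$$
S_1(\theta_1P_1-w_1)=a_{21}^2v_1-a_{11}^2w_1=a_{12}\sqrt{w_2}\,(a_{21}\sqrt{v_1}+a_{11}\sqrt{w_1})\leq yS_1P_1.
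$$
Thus $\sqrt{\theta_1}\,w_1/P_1\geq\theta_1^{3/2}-y\geq x$. Also, (\ref{equality}) and $c_2\geq a_{21}\sqrt{w_1}$ give $g^2\geq w_1/v_1$. Since $\Phi(g)\geq\min\{g^2,g^4\}$,
$$
2\theta_1\Phi(g)R_1\geq a_{21}^2\min\Big\{w_1,\frac{w_1^2}{v_1}\Big\}\geq\theta_1S_1P_1\Big(\frac{w_1}{P_1}\Big)^2\geq x^2S_1P_1=2R_2.
$$

{\bf The factor $3/4$.} Each $c_i^2$ is concave in $(w_1,w_2)$, so $\mathcal{O}$ is convex. It contains all sufficiently small pairs, so by closure it suffices to treat pairs in $\mathcal{O}$ with both rates positive. Put $d_j=2\theta_jR_j$, so that $d_j\leq c_j^2$. By symmetry, assume $d_1\leq d_2$.

Rank $M_1$ at cost $v_1$, which leaves $J$ of size $d_1$. Merge $J$ with a message of size $d_2$ for user $2$, at cost $\theta_2v_2$. Then $W$ has size $d_2$, and a joint pulse with costs $w_1,w_2$ delivers it to both receivers.

Sender $2$ has the power $(1-\theta_2)v_2$ left. By Lemma~\ref{ppm}, this carries a further message of size $a_{22}^2(1-\theta_2)v_2=2(1-\theta_2)^2R_2$ directly to receiver $2$. Hence
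$$
\big(R_1,\ (1-\theta_2+\theta_2^2)R_2\big)\in\mathcal{C}.
$$
Since $1-\theta_2+\theta_2^2\geq3/4$, this completes the proof of (a).
\end{proof}

\begin{rem}
For unit gains, $v_j=R_j$, $\theta_j=1/2$ and $c_1=c_2$. Condition (\ref{thr2}) reads $P_1\geq4P_2$, which gives Example~\ref{ones}. For arbitrary powers, (b) shows that $\mathcal{O}$ is exact wherever one rate is at least twice the other.

If $P_1=P_2=P$, the sum capacity is $P$ without feedback, and lies between $3P/2$ and $8P/5$ with feedback. For the upper bound, (\ref{O1}) and (\ref{O2}) give $R_1+R_2\leq2c_1^2\leq4(2P-R_1-R_2)$. For the lower bound, (b) gives the rates $(P,P/2)$ at the powers $(5P/4,3P/4)$, and we time-share equally with the mirror image of this scheme.
\end{rem}

\begin{rem}
The converse uses the power constraints only in expectation. It also applies when some feedback links are absent, and so it limits the improvement on (\ref{rectangle}) when each sender observes only its own receiver's output. Our achievability results are not claimed for that model.
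\end{rem}

\section{Conclusions and Future Work}

For two users with positive gains, independent noises and complete feedback, the rectangle of Liu and Han can be enlarged at most to $\mathcal{O}$. It is enlarged exactly to $\mathcal{O}$ under (\ref{thr1}) or (\ref{thr2}).

For the remaining parameters, the exact boundary between the two sectors is open. In particular, we do not know whether a point at which both (\ref{O1}) and (\ref{O2}) are tight is achievable. Our scheme misses such points because Lemma~\ref{merge} leaves receiver $2$ with as much to learn as it had before. Negative gain products, correlated noises and more than two users are also left open.

\end{document}
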